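# Noise and Staleness Impose a $T^{-4/5}$ Barrier on Federated SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated stochastic gradient descent (SGD), a server hears from $N$ randomly selected clients out of $K$ per round, and holds only outdated gradients for the rest. We determine, up to logarithms, the best non-convex convergence rate that any server can obtain from this information. Besides the familiar $1/T$ and $1/\sqrt T$ terms, the optimal squared gradient norm after $T$ rounds contains a term of order $(\sqrt{K\sigma}/(NT))^{4/5}$, where $\sigma^2$ is the gradient variance. This term dominates at intermediate accuracies and disappears if the server may choose its clients. We also identify the level of heterogeneity below which no reuse of outdated gradients improves on plain SGD in the worst case.

## 1. Introduction

Federated learning trains a model on data held by many clients, of which only a few can communicate in each round. A common remedy is to reuse the last gradients of the absent clients, as in SAG [1] and MIFA [2]. Yang, Liu, Fu, Quek and Poor [3] observed that uniform selection makes the staleness of these gradients geometric with parameter $\beta=1-N/K$, and interpreted their reuse as momentum. They also stated a non-convex $O(1/\sqrt T)$ rate in which staleness enters as a multiplicative constant. We ask how far this rate can be improved by any use of the same uploads.

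Existing results leave a polynomial gap. For smoothness $L$, initial suboptimality $\Delta$ and target gradient norm $\epsilon$, put
$$\Gamma=L\Delta/\epsilon^2,\qquad \theta=\sigma/\epsilon .$$
Arjevani et al. [4] proved that $\Omega(\Gamma\theta^2)$ stochastic gradients are needed. Peng, Tang and Jia [5] recently proved that $\Omega(\Gamma\sqrt K)$ client gradients are needed even without noise. On the other side, SAGA-type corrections [6, 7] need $O(\Gamma(\theta^2+K^{2/3}))$ uploads when $N=1$, after initialization. We know of no sharper bounds for this protocol.

In this paper, we show that neither side is tight. With unrestricted heterogeneity and $\epsilon\le\sigma$, the optimal number of uploads is
$$\tilde\Theta\big(\Gamma\,(N+\theta^2+\sqrt{K\theta})\big).$$
For $N=1$ and $\theta=K^{1/4}$, the earlier bounds are $\Gamma K^{1/2}$ and $\Gamma K^{2/3}$, and the answer is $\Gamma K^{5/8}$. The lower bound loses no logarithm and allows unlimited memory and computation.

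Chains of hidden stages come from [4, 8], and hiding a dense direction from each individual reply is the idea of [5]. Our new ingredient is a clock coordinate along which the clients drift at many scales, so that old uploads lose their value. The matching algorithm builds on recursive, nested and tree-based estimators [9, 10, 11].

## 2. System Model

Consider a server and $K$ equally weighted clients, with objective
$$f(\mathbf w)=\frac1K\sum_{k=1}^K f_k(\mathbf w),\qquad \mathbf w\in\mathbb R^d .$$

**Assumption 1.** *Each $\nabla f_k$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. An upload of client $k$ at $\mathbf w$ has mean $\nabla f_k(\mathbf w)$ and variance at most $\sigma^2$, and is drawn with fresh independent randomness. For all $\mathbf w$,*
$$\frac1K\sum_k\|\nabla f_k(\mathbf w)-\nabla f(\mathbf w)\|^2\le\zeta^2 .$$

We allow $\zeta=\infty$, as in [3]. That paper also assumes gradient coherence: $\langle\nabla f(\mathbf w^s),\nabla f(\mathbf w^t)\rangle\ge\mu\|\nabla f(\mathbf w^s)\|^2$ for all $s\le t$. We drop this condition because it forces $\|\nabla f(\mathbf w^t)\|\ge\mu\|\nabla f(\mathbf w^0)\|$, which for fixed $\mu>0$ excludes the convergence under study.

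> **Algorithm 1: Federated SGD with an arbitrary server.** For $t=0,\dots,T-1$:
> 1. The server chooses $\mathbf w^t$ from all earlier uploads, their senders, and its own randomness.
> 2. A set $S_t$ of $N$ clients is drawn uniformly, independently of the past.
> 3. Each client in $S_t$ uploads a stochastic gradient at $\mathbf w^t$.
>
> The server then chooses a final model $\mathbf w^T$.

This covers the algorithm of [3] with any step sizes, explicit momentum or gradient correction.

**Definition 1.** *$T^*(\epsilon)$ is the least $T$ such that, in every dimension, some server achieves $\min_{t\le T}\mathbb E\|\nabla f(\mathbf w^t)\|^2\le\epsilon^2$ on all instances satisfying Assumption 1.*

Throughout, $c$ and $C$ denote positive absolute constants.

## 3. Analysis

We first construct a hard instance and bound what its uploads reveal. We then derive the lower bound and match it with an algorithm.

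### 3.1. A Hard Instance

The instance has $M$ stages. Write $\mathbf w=(z,y,x_1,\dots,x_M)$, where $z\in\mathbb R$ is the *clock* and $y,x_j\in\mathbb R^p$. We take $p$ large with all other parameters fixed, and $o(1)$ refers to $p\to\infty$.

Independently for each $j$, draw a *password* $v_j\sim\mathcal N(0,I/p)$ and a *key* $u_j$ uniform among the standard basis vectors. Password $j$ will be visible only when the clock is near $j$ and key $j-1$ is in place. Finding it reveals key $j$.

Fix smooth scalar functions as follows:

- $\phi$ takes values in $[0,1]$, equals $1$ on $[0,0.2]$, and vanishes on $[0.3,\infty)$.
- $\psi$ is nondecreasing, equals $-1$ on $[0,0.1]$, vanishes on $[0.4,\infty)$, and has $\psi'\ge1$ on $[0.2,0.3]$.
- $\omega$ is nondecreasing, vanishes on $[0,0.1]$, equals $1$ on $[5,\infty)$, and has $\omega'>0$ on $[0.2,4]$.
- $P$ is even and convex, with $P(0)=0$ and $P'(t)=1$ for $t\ge0.2$.
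- $\varrho$ takes values in $[0,3]$, equals $t$ on $[0,2]$, vanishes on $[8,\infty)$, and has $|\varrho'|\le1$.

Let $\pi(y)=\varrho(\|y\|)\,y/\|y\|$, so that $\|D\pi\|\le1$. Put $A=\sup|\phi'|\ge10$ and $\kappa=1/(20A)$. Put $r_j=\|x_j-u_j\|$ and $\phi_j=\phi(r_j)$, with $\phi_0=1$ and $\phi_{M+1}=0$. The part of the loss shared by all clients is
$$
\begin{aligned}
F(\mathbf w)={}&6A\Big(P(z-1)+\sum_{j=1}^M\phi_j\,[P(z-j-1)-P(z-j)]\Big)+\tfrac12\|y\|^2\\
&+\sum_{j=1}^M\Big[8A^2\psi(r_j)+(\|x_j\|-2)_+^2+\kappa\,\phi_{j+1}\,\omega(r_j)\Big]\\
&+\sum_{j=1}^M\phi_{j-1}\,\phi(|z-j|)\Big[-\langle\pi(y),v_j\rangle+\kappa\,\phi(\|y-v_j\|)\,\omega(r_j)\Big].
\end{aligned}\tag{1}
$$

**Lemma 1.** *Suppose all $\|v_j\|\le1.1$. Then $\nabla F$ is $C$-Lipschitz and $F(0)-\inf F\le CM$. Moreover, $\|\nabla F\|\ge c_0$ wherever $r_M>1/2$, for an absolute constant $c_0\in(0,1)$.*

*Proof.* The terms $P(z-1)$, $\|y\|^2/2$ and $\sum_j(\|x_j\|-2)_+^2$ are nonnegative and have $C$-Lipschitz gradients. Every other summand is bounded by $C$, as are its first two derivatives. Each block $x_j$ occurs in $O(1)$ summands, and near any point only $O(1)$ summands vary with $z$ or $y$. This proves the first two claims.

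Set $c_0=\kappa\min\{1,\min_{[0.2,4]}\omega'\}$. Suppose that $\|\nabla F\|<c_0$ at a point with $r_M>1/2$. For $r_j>0$, the derivative along $(x_j-u_j)/r_j$ is
$$8A^2\psi'(r_j)+E_j+\kappa\,q_j\,\omega'(r_j)+Q_j\,\phi'(r_j),\tag{2}$$
where $|Q_j|\le7A$ and
$$q_j=\phi_{j+1}+\phi_{j-1}\phi(|z-j|)\phi(\|y-v_j\|),\qquad E_j\ge2(\|x_j\|-2)_+\frac{\|x_j\|-1}{\|x_j\|+1}\ge0 .$$
Expression (2) is at least $1$ if $r_j\in[0.2,0.3]$ or $r_j\ge4$. Hence every $\phi_j$ is $0$ or $1$. If $\phi_j=0$, then (2) is at least $c_0q_j$, so $q_j<1$ and $\phi_{j+1}=0$.

Let $j\le M$ be the first index with $\phi_j=0$. The clock terms in the first line of (1) then telescope to $6A\,P(z-j)$. The last line contributes at most $5A$ to $|\partial_zF|$, so $|z-j|<0.2$.

The gradient in $y$ now gives $\|y-D\pi(y)^\top v_j\|\le c_0+\kappa A\le0.1$. Thus $\|y\|\le1.2$, where $D\pi=I$, and so $\|y-v_j\|\le0.1$. This makes $q_j=1$, a contradiction. ∎

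We next add drift to each client. Take $\theta\ge1$, $0<\nu\le\theta$ and an integer $m\ge0$. Define amplitudes and length scales
$$a_h=\nu\,8^h,\qquad\lambda_h=\theta\,16^h .$$
Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. With independent $b_{k,h,n}\sim\mathcal N(0,I/p)$, let
$$\Phi_k(\mathbf w)=\sum_{h=1}^m\sum_{n=0}^M a_h\lambda_h\,\chi(z/\lambda_h-n)\,\langle\pi(y/\lambda_h),b_{k,h,n}\rangle .$$
Client $k$ holds $F+\Phi_k$. Its upload is the gradient of this function plus fresh $\mathcal N(0,\nu^2I/p)$ noise in the block $y$.

Let $\mathcal E$ be the event that, for all indices,
$$\|v_j\|\le1.1,\qquad\|b_{k,h,n}\|\le2,\qquad\Big\|\frac1K\sum_kb_{k,h,n}\Big\|\le\frac2{\sqrt K}.$$
It has probability $1-o(1)$. At most four terms of each level $h$ are active at any point, and $a_h/\lambda_h\le2^{-h}$. Therefore, on $\mathcal E$, each $\nabla\Phi_k$ is $C$-Lipschitz and, with $\bar\Phi=\frac1K\sum_k\Phi_k$,
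$$\|\nabla\Phi_k\|\le Ca_m,\qquad\|\nabla\bar\Phi\|\le\frac{Ca_m}{\sqrt K},\qquad|\bar\Phi|\le\frac{Ca_m\lambda_m}{\sqrt K}.\tag{3}$$

### 3.2. Information Carried by Stale Gradients

Define $F^{(j)}$ by replacing $\phi_i$, $\psi(r_i)$ and $\phi(\|y-v_i\|)$ with zero in (1) for all $i\ge j$. In particular, $F^{(M+1)}=F$. For $j\le M$, the function $F^{(j)}$ involves only $u_1,\dots,u_{j-1}$ and $v_1,\dots,v_j$, and it is affine in $v_j$. It agrees with $F$ near any point at which
$$\|y-v_j\|>1/2\quad\text{and}\quad r_i>1/2\ \text{ for all }i\ge j.\tag{4}$$

Fix a server. Its *simulated run* keeps a counter $j$, initially $1$. After each model $\mathbf w^t$ is chosen, including $\mathbf w^T$, the counter increases by one if $j\le M$ and $\|y^t-v_j\|\le1/2$. Uploads are then computed from $F^{(j)}+\Phi_k$, using the updated counter. The *run capped at $j$* is the same, except that its counter never exceeds $j$. All runs share the same randomness.

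Each upload is made at some clock value $z$. In the simulated run, define:

- $n_j$, the number of uploads with $|z-j|<1/2$;
- $n_{j,h}$, the number of uploads with $|z-j|\le3\lambda_h$;
- $C_{j,h}$, the number of ordered pairs of distinct uploads *from the same client*, the first counted in $n_j$ and the second in $n_{j,h}$.

The information available about password $j$ is measured by
$$W_j=\frac{n_j}{a_m^2}+\sum_{h=1}^m\frac{C_{j,h}}{a_{h-1}^2}.$$

**Lemma 2.** *With probability $1-o(1)$, both of the following hold.*

*(a) The true and simulated runs coincide. If the counter does not reach $M+1$, all their models have $r_M>1/2$.*

*(b) Every stage $j$ that the counter leaves has $W_j>1$.*

*Proof.* For (a), it suffices to check (4) after each counter update. A model chosen while the counter is at most $i$ is also the model of the run capped at $i$. That run is independent of $u_i$, so each of its models has $r_i\le1/2$ with probability at most $1/p$.

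The first condition in (4) can fail only if the counter has just increased to $j$. The model then belongs to the run capped at $j-1$, which is independent of $v_j$. Each model of that run has $\|y-v_j\|\le1/2$ with probability $o(1)$. A union bound proves (a).

For (b), consider the run capped at $j$. Condition on the server's randomness, the selections, the keys and $v_1,\dots,v_{j-1}$. What remains random is a Gaussian vector consisting of $v_j$, the drift vectors and the noises. Each upload is affine in this vector, with coefficients determined by earlier uploads. By induction over the rounds, the posterior before round $t$ is Gaussian, and its covariance is the one obtained by treating the realized models as fixed in advance. We therefore fix these models, and let $W_j(t)$ be the value of $W_j$ computed from the uploads made so far.

Call an upload *relevant* if $|z-j|<1/2$ and $\|y\|<8$. Only relevant uploads involve $v_j$. The *level* $h(e)$ of a relevant upload $e$ is the largest $h\in\{1,\dots,m\}$ such that no other upload of its client has $|z-j|\le3\lambda_h$. If there is no such $h$, the level is $0$. An upload of level $h-1<m$ begins a pair counted in $C_{j,h}$, so
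$$\sum_{e\text{ relevant}}a_{h(e)}^{-2}\le W_j(t).\tag{5}$$

Assign to each relevant $e$ a private vector $b_e$. At level $0$, it is the noise of $e$ divided by $\nu$. At level $h\ge1$, it is $b_{k,h,n}$, where $k$ is the sender and $n$ is an integer nearest to $j/\lambda_h$. In both cases $b_e$ enters the $y$-block of $e$ with coefficient exactly $a_{h(e)}$. It enters no other upload: when $h\ge1$, all other uploads of client $k$ have $|z/\lambda_h-n|>2$.

Reveal all drift vectors and noises except the private ones. This can only decrease the posterior covariance. The $y$-blocks of the uploads then amount to the observations
$$B_ev_j+a_{h(e)}b_e,$$
with known matrices $\|B_e\|\le1$ and independent $b_e\sim\mathcal N(0,I/p)$. By (5), the resulting precision matrix of $v_j$ is at most $p(1+W_j(t))I$.

The remaining blocks of an upload supply at most two scalar linear observations: the clock derivative and $\langle\pi(y),v_j\rangle$. Conditioning on all of these subtracts a matrix of rank at most $2NT$ from the covariance.

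Consequently, if $W_j(t)\le1$, the posterior covariance of $v_j$ has at least $p-2NT$ eigenvalues that are at least $1/(2p)$. Among balls of a given radius, a Gaussian gives the most mass to the one centered at its mean. Hence the conditional probability that $\|y^t-v_j\|\le1/2$ is at most
$$\mathbb P\big(\chi^2_{p-2NT}\le p/2\big)=o(1).$$
The simulated run agrees with the capped run until it leaves stage $j$, and $W_j(t)$ is nondecreasing in $t$. A union bound over $j$ and $t$ proves (b). ∎

Thus every stage needs either many uploads or many clients that appear twice at nearby clock values. Random selection makes the second option expensive.

**Lemma 3.** *Let $R=NT/M$. For every server,*
$$\mathbb P(W_j>1\text{ for all }j\le M)\le\frac{8R}{a_m^2}+\mathbf 1_{\{m\ge1\}}\frac{2^{14}\,\theta R^2}{\nu^2K}.$$

*Proof.* Call $j$ *light* if $n_j\le4R$ and $n_{j,h}\le28\cdot2^h\lambda_hR$ for all $1\le h\le m$. We have $\sum_jn_j\le MR$ and $\sum_jn_{j,h}\le7\lambda_hMR$. So at most $\frac M4(1+\sum_{h\ge1}2^{-h})=M/2$ indices are not light.

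An ordered pair of distinct rounds $(t,t')$ whose clocks qualify contributes $|S_t\cap S_{t'}|$ to $C_{j,h}$. Given the history just before the later set is drawn, this contribution has mean $N^2/K$.

Count the contribution only if the lightness inequalities for $j$ still hold with the later round included. This condition is known before that round's set is drawn. If $j$ is light, every contribution is counted. In all cases, at most $(4R)(28\cdot2^h\lambda_hR)/N^2$ pairs of rounds are counted. Therefore
$$\mathbb E\big[C_{j,h}\mathbf 1_{\{j\text{ light}\}}\big]\le112\cdot2^h\lambda_hR^2/K .$$
Since $\sum_{h\ge1}2^h\lambda_h/a_{h-1}^2=64\,\theta/\nu^2$, we obtain
$$\mathbb E\big[W_j\mathbf 1_{\{j\text{ light}\}}\big]\le\frac{4R}{a_m^2}+\mathbf 1_{\{m\ge1\}}\frac{7168\,\theta R^2}{\nu^2K}.$$
If all $W_j>1$, their sum over the light indices exceeds $M/2$. Markov's inequality finishes the proof. ∎

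### 3.3. Convergence Analysis

Define
$$\mathcal T=\Gamma\left[1+\frac1N\left(\frac{\sigma^2}{\epsilon^2}+\min\Big\{\frac{\zeta^2}{\epsilon^2},\sqrt{\frac{K\sigma}{\epsilon}}\Big\}\right)\right].$$

**Theorem 1.** *Let $1\le N\le K$, $0<\epsilon\le\sigma$ and $\Gamma\ge C\sqrt K$. Let $T\le c\,\mathcal T$. There is a dimension in which every server admits an instance satisfying Assumption 1 with*
$$\mathbb P\Big(\min_{t\le T}\|\nabla f(\mathbf w^t)\|\ge2\epsilon\Big)\ge\frac34 .$$
*In particular, $T^*(\epsilon)\ge c\,\mathcal T$.*

*Proof.* Take $\theta=\sigma/\epsilon$ and $\nu=c_0\theta/4$. For a small absolute constant $c_1\le c_0/4$, put
$$a_*=c_1\min\{\zeta/\epsilon,(K\theta)^{1/4}\}.$$
Let $m$ be the largest positive integer with $a_m\le a_*$, or $0$ if none exists. Then $a_m\ge\max\{\nu,a_*/8\}$, so
$$a_m^2\ge c\big(\theta^2+\min\{\zeta^2/\epsilon^2,\sqrt{K\theta}\}\big).\tag{6}$$
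If $m=0$, there is no drift. If $m\ge1$, then $\nu\le a_*$ implies $\theta\le K^{1/3}$. In that case $a_m\le c_1K^{1/3}$ and $\lambda_m=\theta(a_m/\nu)^{4/3}\le K^{4/9}$. In both cases, for small $c_1$, (3) gives $\|\nabla\bar\Phi\|\le c_0/2$ and $|\bar\Phi|\le C\sqrt K$ on $\mathcal E$.

Let $L_0$ be an absolute bound on the smoothness of $F+\Phi_k$ on $\mathcal E$. With $G=4\epsilon/c_0$, define
$$f_k(\mathbf w)=\frac{G^2L_0}{L}\,(F+\Phi_k)\Big(\frac{L\,\mathbf w}{GL_0}\Big),$$
and multiply the upload noise by $G$. Its variance becomes $G^2\nu^2=\sigma^2$. On $\mathcal E$, the following hold:

- Each $f_k$ is $L$-smooth.
- The heterogeneity is zero if $m=0$. Otherwise it is at most $CGa_*\le\zeta$, for small $c_1$.
- The initial gap is at most $C\epsilon^2(M+\sqrt K)/L$. This is at most $\Delta$ for $M=\lfloor c_2\Gamma\rfloor$ with $c_2$ small, since $\Gamma\ge C\sqrt K$.
- By Lemma 1, $\|\nabla f\|\ge Gc_0/2=2\epsilon$ wherever the rescaled point has $r_M>1/2$.

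If $T\le M-2$, the counter cannot reach $M+1$. Suppose instead that $R\le c_3a_m^2$ for a small constant $c_3$. Since $a_m^2\le c_1^2\sqrt{K\theta}$ when $m\ge1$, the bound in Lemma 3 is at most $1/10$. By Lemma 2(b), the counter then reaches $M+1$ with probability at most $1/10+o(1)$. By (6), every $T\le c\,\mathcal T$ falls under one of these two cases.

Lemma 2(a) now shows that, with probability at least $0.9-o(1)$, the event $\mathcal E$ holds and every model has gradient norm at least $2\epsilon$. The $o(1)$ term does not depend on the server. Take $p$ large, and fix an instance in $\mathcal E$ by averaging. ∎

To attain this bound, the server uses *polls*. To poll $\mathbf w$ at rate $q$, it draws $n\sim\mathrm{Bin}(K,q)$ and broadcasts $\mathbf w$ until $n$ distinct clients have answered, reading each $S_t$ in random order. It keeps one upload from each of these $n$ clients. By symmetry, every client is included independently with probability $q$.

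Put $\Lambda=1+\ln K$. After $i$ distinct clients have answered, the next upload is new with probability at least $(K-i)/K$. Since $\sum_{i<n}K/(K-i)\le n\Lambda$, the expected number of rounds in a poll is at most
$$1+qK\Lambda/N.\tag{7}$$

Set $\delta=\epsilon/(20\Lambda)$, $\gamma=\delta/L$ and $s=\sigma^2/\delta^2\ge1$. We use two kinds of estimates.

A *full estimate* averages $\lceil s/K\rceil$ polls of rate $1$. Its mean squared error is at most $\delta^2$.

A *difference estimate* uses clients that are included independently with probability $\rho$ and supply independent uploads at two points. It sums their differences and divides by $\rho K$. It is unbiased for the difference of the two gradients of $f$. If the points are within distance $D\gamma$, its mean squared error is at most
$$\frac{(D^2+2s)\,\delta^2}{\rho K}.\tag{8}$$

> **Algorithm 2: Gradient reuse by matched polls.** If $s\ge K$, set $B=J=1$. Otherwise, set $B=\lfloor\min\{\sqrt s,K/s\}\rfloor$ and let $J$ be the largest power of two not exceeding $\sqrt{K/s}$.
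>
> Start at $\mathbf w_0=0$. For $0\le i<I=\lceil80\Lambda\Gamma\rceil$, form $\mathbf g_i$ as below and set $\mathbf w_{i+1}=\mathbf w_i-\gamma\,\mathbf g_i/\|\mathbf g_i\|$, with no move if $\mathbf g_i=0$.
>
> **(a)** If $JB$ divides $i$, take a full estimate at $\mathbf w_i$.
>
> **(b)** Otherwise, if $B$ divides $i$, let $2^e$ be the largest power of two dividing $i/B$, and put $i'=i-2^eB$. Poll both $\mathbf w_i$ and $\mathbf w_{i'}$ at rate $2^e\sqrt{s/K}$. Add to $\mathbf g_{i'}$ the difference estimate from the common clients, with $\rho=4^es/K$.
>
> **(c)** Otherwise, put $i'=B\lfloor i/B\rfloor$ and poll $\mathbf w_i$ at rate $q=\sqrt{s/(KB)}$. This block of $B$ steps has a sequence of independent *reference polls* of $\mathbf w_{i'}$ at rate $Bq\le1$, each run when first needed. A client making its $n$-th appearance in the block's rate-$q$ polls is looked up in the $n$-th reference poll. Add to $\mathbf g_{i'}$ the difference estimate from the clients found there, with $\rho=Bq^2=s/K$.
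>
> Return a uniformly random iterate among $\mathbf w_0,\dots,\mathbf w_{I-1}$.

**Theorem 2.** *If $0<\epsilon\le\sigma$ and $\Gamma\ge\sqrt K$, then $T^*(\epsilon)\le C\Lambda^5\ln(8\Gamma)\,\mathcal T$.*

*Proof.* The average of the $N$ fresh uploads is unbiased and has variance at most $V=(\sigma^2+\zeta^2)/N$. With such gradients, a random iterate of SGD has $\mathbb E\|\nabla f\|^2\le\epsilon^2$ after $O(\Gamma(1+V/\epsilon^2))$ steps [12]. This gives the branch of $\mathcal T$ involving $\zeta$. For the other branch we analyze Algorithm 2.

*Accuracy.* In step (c), regard the reference polls as a table of independent entries, indexed by poll and client. The iterates depend only on entries already looked up, and no entry is looked up twice. Thus (8) applies conditionally on the information used so far. It also applies in (b), where the polls are new. In both cases it is at most $3\delta^2$.

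Each $\mathbf g_i$ is a full estimate plus at most $1+\log_2J$ differences. Hence $\mathbb E\|\mathbf g_i-\nabla f(\mathbf w_i)\|\le4\Lambda\delta$. Smoothness gives
$$f(\mathbf w_{i+1})\le f(\mathbf w_i)-\gamma\|\nabla f(\mathbf w_i)\|+2\gamma\|\mathbf g_i-\nabla f(\mathbf w_i)\|+L\gamma^2/2 .$$
Summing over $i$, the gradient norm $X$ at the returned point satisfies
$$\mathbb EX\le\frac{\Delta}{\gamma I}+8.5\Lambda\delta\le0.7\epsilon .$$

Run the algorithm twice, independently, and keep the point at which a fresh full estimate has smaller norm. We have $\mathbb E\min\{X_1,X_2\}^2\le\mathbb EX_1\,\mathbb EX_2$. So the root mean square gradient norm at the kept point is at most $0.7\epsilon+2\delta\le0.8\epsilon$.

*Cost.* If $s\ge K$, (7) gives $O(s\Lambda/N)$ expected rounds per step. Now let $s<K$. There are $O(I)$ polls in total, because each step (c) starts at most one reference poll.

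A client's number of appearances $Y$ in a block is binomial with mean at most $1$, so $\mathbb E\exp(Y)\le\exp(2)$. By Jensen's inequality, the largest such count over the clients has mean at most $2+\ln K$. This is the number of reference polls. The polls of type (c) therefore have expected total size $O(\Lambda BqK)$ per block.

Over $JB$ steps, the polls of types (a) and (b) have expected total size at most $K(1+\log_2J)$. Both contributions are $O(\Lambda\sqrt{sK/B})=O(\Lambda(s+\sqrt K s^{1/4}))$ per step. An incomplete final block or period adds $O(\Lambda K)$. By (7) and $\Gamma\ge\sqrt K$, the expected number of rounds is
$$O\Big(I+\frac{\Lambda^2}{N}\big[I(s+\sqrt K s^{1/4})+K\big]\Big)=O\Big(\Lambda^5\,\Gamma\Big[1+\frac{\theta^2+\sqrt{K\theta}}N\Big]\Big).$$

*Fixed horizon.* Restart the procedure whenever it exceeds ten times this bound. An attempt finishes with probability at least $0.9$, and conditionally on finishing it has $\mathbb E\|\nabla f\|^2\le0.72\epsilon^2$. After $\lceil\log_{10}(8\Gamma)\rceil$ failed attempts, return $0$. Since $\|\nabla f(0)\|^2\le2L\Delta$, this adds at most $\epsilon^2/4$. Taking the returned point as $\mathbf w^T$ completes the proof. ∎

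Theorems 1 and 2 have four consequences in their common range.

*(i) Staleness has its own exponent.* For $\zeta=\infty$, solving $T=\mathcal T$ shows that the optimal squared gradient norm is, up to logarithms,
$$\frac{L\Delta}{T}+\left(\frac{L\Delta\sqrt\sigma}{\sqrt{N(1-\beta)}\;T}\right)^{4/5}+\sqrt{\frac{L\Delta\sigma^2}{NT}} .$$
The last term dominates as $T\to\infty$ and, for given $N$, does not depend on $\beta$. The middle term dominates when $\theta\ll K^{1/3}$ and $N\ll\sqrt{K\theta}$. No momentum or gradient correction can remove it.

*(ii) Reuse helps only above a heterogeneity threshold.* If $\zeta^2=O(N\epsilon^2+\sigma^2+\sqrt{K\sigma}\,\epsilon^{3/2})$, then SGD that discards all outdated gradients is minimax optimal up to a constant. Once $\zeta^2$ exceeds this level by logarithmic factors, Algorithm 2 has the better guarantee.

*(iii) Local batches have diminishing returns.* A batch of $H$ samples divides $\sigma^2$ by $H$. In the middle regime, the optimal number of rounds falls only as $H^{-1/4}$.

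*(iv) The new term is caused by random selection.* Suppose the server may choose its clients. For $s<K$, take $B=1$ and let $J$ be the largest power of two not exceeding $\sqrt K$. In step (b), query a single random set of rate $\rho=\min\{1,(4^e+s)/K\}$ at both points. Then (8) is still at most $3\delta^2$, and the cost per step is $O(s+\sqrt K)$ uploads. The factor $\sqrt{K\theta}$ is thus replaced by $\sqrt K$. Lower bounds that let the algorithm choose its components, such as [5], therefore cannot yield Theorem 1.

## 4. Conclusion

We have characterized, up to logarithms, how fast any server can find stationary points from the noisy gradients of uniformly selected clients. Noise and staleness together force $\Omega(L\Delta\sqrt{K\sigma}/(N\epsilon^{5/2}))$ rounds on sufficiently heterogeneous problems, and matched polling attains the resulting rate. The lower bound is a worst-case statement in high dimension, for one gradient per selected client at a model fixed before selection. It does not cover clients that evaluate several points in a round.

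## References

[1] N. Le Roux, M. Schmidt, F. Bach, "A stochastic gradient method with an exponential convergence rate for finite training sets," NeurIPS, 2012.

[2] X. Gu, K. Huang, J. Zhang, L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," arXiv:2106.04159.

[3] H. H. Yang, Z. Liu, Y. Fu, T. Q. S. Quek, H. V. Poor, "Federated stochastic gradient descent begets self-induced momentum," arXiv, February 2022.

[4] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, "Lower bounds for non-convex stochastic optimization," arXiv:1912.02365.

[5] Y. Peng, Z. Tang, W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

[6] S. J. Reddi, S. Sra, B. Póczos, A. Smola, "Fast incremental method for smooth nonconvex optimization," IEEE CDC, 2016.

[7] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

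[8] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," arXiv:1710.11606.

[9] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[10] D. Zhou, P. Xu, Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," NeurIPS, 2018.

[11] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," ICML, 2023.

[12] S. Ghadimi, G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," SIAM J. Optim., 2013.
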